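# Convergence rates of higher-order accelerated gradient flow dynamics with limited look-ahead

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how fast constant-coefficient gradient flow dynamics of order $n$ can converge when the point at which the gradient is evaluated may involve only the first $n-r$ derivatives of the optimization variable. Time is normalized by giving the gradient the coefficient $1/L$, where $L$ is its Lipschitz constant. For strongly convex quadratic problems with condition number $\kappa$, we find the optimal rate in closed form for all $n$, $r$, and $\kappa$. It scales as $\kappa^{-\lceil r/2\rceil/n}$ and is attained by Chebyshev polynomials. For smooth strongly convex problems of unrestricted dimension and large $\kappa$, we find the optimal rate up to factors that depend only on $n$. The two answers can differ: for fourth-order heavy-ball dynamics they are of order $\kappa^{-1/2}$ and $\kappa^{-5/8}$, respectively.**

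***Index Terms*— Accelerated gradient flow, Chebyshev polynomials, convex optimization, gain margin, periodic orbits, relative degree.**

## I. Introduction

Momentum methods are often studied through differential equations. In the heavy-ball equation [3], the gradient is evaluated at the current position. In Nesterov-type dynamics [4], it is evaluated at a look-ahead point that also involves the velocity. A third-order equation with look-ahead was analyzed in [5].

For dynamics of order $n$, Muehlebach and Jordan [2] and Samuelson, Mohammadi, and Jovanović [1] showed that the optimal rate on quadratics is $\kappa^{-1/n}$. The same rate holds on smooth strongly convex functions [2, Prop. 3.3], and [1] also quantified the sensitivity to noise. The optimal parameters in both papers use all $n-1$ available derivatives to form the look-ahead point. That point then obeys a time-rescaled *first-order* gradient flow. These results therefore leave open how much of the speed-up is due to the order and how much to the look-ahead.

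In this paper, we separate the two effects by allowing only $n-r$ derivatives in the look-ahead point. The known result is the case $r=1$, and $r=n$ gives heavy-ball dynamics of order $n$. We determine the exact optimal rate on quadratics and the exact exponent of $\kappa$ on smooth strongly convex functions, for every $n$ and $r$. To our knowledge, neither was known for any $r\ge3$.

The quadratic problem is a gain margin problem with constraints on both order and relative degree. Gain margin theory has been used to bound the rates of discrete-time algorithms of unrestricted order [6], and fixed-order root optimization has been solved for a single polynomial under one affine constraint [7]. Here an entire segment of polynomials must be placed at once.

Our nonquadratic analysis uses several existing ideas. Cycles that rule out acceleration appear in [8], [9]. Limitations on multipliers at two rationally related frequencies appear in [10]. Destabilizing nonlinearities in higher dimension are constructed in [11], and sums of planar spirals give the exact rate of the second-order heavy-ball flow in [12]. Our convergence certificate is an exponentially weighted form of Yakubovich's criterion [13]. The new step is to show that every sufficiently fast choice of parameters has a resonance that produces a cycle, and that the resulting bound has the right order.

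Section II formulates the problem, Section III states the results, and Section IV lists what remains open. All proofs are in the Appendix.

## II. Motivation and background

Let $\mathcal F_{m,L}$ be the class of $m$-strongly convex functions on $\mathbb R^d$, for arbitrary $d$, with $L$-Lipschitz gradients, and let $\kappa:=L/m>1$. With $\partial:=\mathrm d/\mathrm dt$, the dynamics of [1] without noise are

$$P(\partial)x+\frac1L\nabla f\big(G(\partial)x\big)=0,\qquad P(s)=s^n+\sum_{k=1}^{n-1}\beta_ks^k,\quad G(s)=1+\sum_{k=1}^{n-1}\gamma_ks^k. \tag{1}$$

The vector of real parameters $\beta_k,\gamma_k$ is denoted by $\theta$, and the state is $\psi:=(x-x^\star,\dot x,\dots,x^{(n-1)})$. As in [1], [2], the coefficient $1/L$ fixes the time scale. Rates above $\kappa^{-1/2}$ do not by themselves yield faster discrete-time algorithms [2].

### A. Look-ahead and relative degree

For $1\le r\le n$, let $\Theta_{n,r}$ be the set of parameters with

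$$\deg G\le n-r .$$

Equivalently, the transfer function $G/P$ from the gradient to the look-ahead point has relative degree at least $r$.

The optimal parameters of [1], [2] are $G=(1+s/\rho)^{n-1}$ and $P=\rho^{n-1}sG$, with $\rho=\kappa^{-1/n}$. For them, $y=G(\partial)x$ satisfies $\rho^{n-1}\dot y=-\nabla f(y)/L$, and $x$ is a filtered copy of $y$.

### B. Quadratic optimization problems

If $f$ is quadratic, each eigenvalue $\lambda$ of its Hessian gives a decoupled subsystem with characteristic polynomial

$$F_\lambda:=P+(\lambda/L)\,G .$$

The worst-case rate and its optimal value are

$$\rho_Q(\theta):=-\max\{\Re s:\ F_\lambda(s)=0,\ \lambda\in[m,L]\},\qquad \rho_Q^\star:=\sup_{\theta\in\Theta_{n,r}}\rho_Q(\theta).$$

### C. Smooth strongly convex problems

Let $\rho_S(\theta)$ be the supremum of all $\rho$ such that $\|\psi(t)\|=O(\mathrm e^{-\rho t})$ for every $f\in\mathcal F_{m,L}$ and every solution of (1). Let $\rho_S^\star$ be the supremum of $\rho_S$ over $\Theta_{n,r}$. Clearly $\rho_S(\theta)\le\rho_Q(\theta)$.

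We write $a\lesssim b$ if $a/b$ stays bounded as $\kappa\to\infty$ with $n$ fixed, and $a\asymp b$ if also $b\lesssim a$.

## III. Main results

We begin with quadratic problems. Let $T_q$ be the Chebyshev polynomial of the first kind of degree $q$, and set

$$q:=\lceil r/2\rceil,\qquad \eta:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad Y(p):=T_q\Big(1+2p^2\sinh^2\frac{\eta}{2q}\Big).$$

**Theorem 1:** For all $1\le r\le n$ and $\kappa>1$, the optimal rate on quadratics satisfies

$$(\rho_Q^\star)^n=\frac{\kappa-1}{4\kappa}\Big(2\sinh\frac{\eta}{2q}\Big)^{2q}. \tag{2}$$

If $n\ge2q$, it is attained by

$$G=p^{\,n-2q},\qquad P=\frac{\kappa-1}{2\kappa}\big(Y(p)-Y(1)\big)\,G,\qquad p:=1+s/\rho_Q^\star . \tag{3}$$

If $n=2q-1$, it is attained by the same formula for $P$, with $G=1$ and with $Y$ replaced by $\tilde Y(p):=Y(p)+(1-p)Y'(p)/(2q)$.

The right-hand side of (2) equals $1/\kappa$ for $r\in\{1,2\}$, which recovers [1], [2]. It equals $(1-\sqrt{1-1/\kappa})^2$ for $r\in\{3,4\}$. In general it is asymptotic to $4^{q-1}q^{-2q}\kappa^{-q}$.

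Thus, derivatives in the look-ahead point are lost in pairs. Passing from $r=2q-1$ to $r=2q$ leaves the optimal rate exactly unchanged, while the next step costs a factor of order $\kappa^{1/n}$.

For general objective functions, the relevant exponent is

$$\chi:=\begin{cases}1,& r\le2,\\ (r+1)/2,& 3\le r<n,\\ (3n-2)/4,& r=n\ge4\text{ even},\\ (3n-1)/4,& r=n\ge3\text{ odd}.\end{cases}$$

The next theorem shows that parameters which are much faster than $\kappa^{-\chi/n}$ on quadratics fail to converge at all on some smooth strongly convex function.

**Theorem 2:** Let $3\le r\le n$. There are constants $C$ and $\kappa_0$, depending only on $n$, with the following property. If $\kappa\ge\kappa_0$ and $\theta\in\Theta_{n,r}$ satisfies $\rho_Q(\theta)>C\kappa^{-\chi/n}$, then (1) has a nonconstant periodic solution for some $f\in\mathcal F_{m,L}$ on $\mathbb R^4$.

This threshold has the right order.

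**Theorem 3:** Let $1\le r\le n$. For all sufficiently large $\kappa$, there are $\theta\in\Theta_{n,r}$, $\rho\asymp\kappa^{-\chi/n}$, and a constant $c=c(n,r,\kappa)$ such that

$$\|\psi(t)\|\le c\,\mathrm e^{-\rho t}\|\psi(0)\|$$

for every $f\in\mathcal F_{m,L}$ and every solution of (1).

Combining Theorem 3 with Theorem 1 for $r\le2$, and with Theorem 2 for $r\ge3$, gives the following.

**Corollary 1:** For fixed $1\le r\le n$ and $\kappa\to\infty$,

$$\rho_Q^\star\asymp\kappa^{-\lceil r/2\rceil/n},\qquad \rho_S^\star\asymp\kappa^{-\chi/n}.$$

The two exponents differ exactly when $r\ge4$ is even or $r=n\ge5$ is odd. In these cases, for large $\kappa$, *every* choice of parameters that is optimal on quadratics cycles on some function in $\mathcal F_{m,L}$.

For heavy-ball dynamics ($r=n$), the optimal settling time $1/\rho$ grows with the following powers of $\kappa$.

| order $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $n\to\infty$ |
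|---|---|---|---|---|---|---|---|---|
| quadratics | 1 | 1/2 | 2/3 | 1/2 | 3/5 | 1/2 | 4/7 | 1/2 |
| $\mathcal F_{m,L}$ | 1 | 1/2 | 2/3 | 5/8 | 7/10 | 2/3 | 5/7 | 3/4 |

Without look-ahead, no order improves on the exponent of the second-order equation. On $\mathcal F_{m,L}$, every other order is strictly worse. More generally, for $r\ge3$, an exponent below $1/2$ is possible on $\mathcal F_{m,L}$ if and only if $n\ge r+2$.

## IV. Concluding remarks

The rate $\kappa^{-1/n}$ is attainable only if the look-ahead point uses at least $n-2$ derivatives. With fewer, the rate on quadratics is set by a Chebyshev extremal problem, and the rate on general functions can be limited further by resonances. We have not determined the sharp constant in $\rho_S^\star$, whether the cycles of Theorem 2 exist in dimension below four, or how $r$ affects variance amplification.

## Appendix

### A. Proof of Theorem 1

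*Attainability.* Let $\rho$ be the value given by (2). We have $Y(1)=\cosh\eta=(\kappa+1)/(\kappa-1)$, and the leading coefficient of $Y$ is $\frac12\big(2\sinh\frac{\eta}{2q}\big)^{2q}$. Hence $P$ in (3) is monic, $P(0)=0$, $G(0)=1$, and

$$F_\lambda=\frac{\kappa-1}{2\kappa}\big(Y(p)-t\big)G,\qquad t=\frac{L+m-2\lambda}{L-m}\in[-1,1].$$

All roots $z_j$ of $Y-t$ are imaginary, so all roots of $F_\lambda$ satisfy $\Re s=-\rho$.

Now let $n=2q-1$. Since $Y$ is even, $\tilde Y$ has degree $2q-1$, with the same leading coefficient and the same value at $1$ as $Y$. For $\Re p>0$,

$$\frac{\tilde Y(p)-t}{Y(p)-t}=\frac1{2q}\sum_{j=1}^{2q}\frac{1-z_j}{p-z_j}\ne0,$$

because $z\mapsto(1-z)/(p-z)$ sends the closed left half-plane into a closed disc that excludes $0$. This is Laguerre's argument for polar derivatives [15]. Thus $\rho_Q(\theta)\ge\rho$ in both cases.

The upper bound rests on an extremal inequality for real-rooted segments of polynomials.

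**Lemma 1:** Let $A$ and $B$ be real polynomials, with $A$ monic of degree $k\ge q$, $\deg B\le k-q$, and $B(1)=(\kappa-1)A(1)$. If all roots of $A+tB$ lie in $(-\infty,0]$ for every $t\in[0,1]$, then

$$B(1)\ge4\Big(2\sinh\frac\eta{2q}\Big)^{-2q}.$$

*Proof:* Set $a:=\mathrm e^{-\eta/q}$, $b:=(1-a)/(2a)$, and $c:=\eta/q-2b\log(1-a)>0$. We first construct a probability measure $\sigma$ for which the function

$$K(z):=\log|1-z|-\int\log|z'-z|\,\mathrm d\sigma(z')$$

satisfies

$$K\le c\ \text{ on }\mathbb C,\qquad K(z)\ge c-b\log|1-z|\ \text{ on }(-\infty,0]. \tag{4}$$

Parameterize the plane by $0<|\zeta|\le1$ through

$$z(\zeta)=\frac{a(1-\zeta)^2}{(1-a)^2\zeta},\qquad\text{so that}\qquad 1-z=\frac{(\zeta-a)(1-a\zeta)}{(1-a)^2\zeta}.$$

Let $\sigma$ be the image under $\vartheta\mapsto z(\mathrm e^{\mathrm i\vartheta})$ of the probability measure with density

$$\frac{(1-a)(1+\cos\vartheta)}{|1-a\mathrm e^{\mathrm i\vartheta}|^2}=1+\frac{1+a}{a}\sum_{j\ge1}a^j\cos j\vartheta$$

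with respect to $\mathrm d\vartheta/2\pi$. We have

$$|z(\zeta)-z(\mathrm e^{\mathrm i\vartheta})|=\frac{a\,|1-\zeta\mathrm e^{\mathrm i\vartheta}|\,|1-\zeta\mathrm e^{-\mathrm i\vartheta}|}{(1-a)^2|\zeta|}.$$

Expanding the logarithms in Fourier series gives

$$K=\log|1-\zeta/a|-a^{-1}\log|1-a\zeta| .$$

On $|\zeta|=1$, this yields $K+b\log|1-z|=c$. There $z\le0$, so $K\le c$. Since $K$ is subharmonic in $|\zeta|<1$, the first part of (4) follows. The rest of the negative axis corresponds to $\zeta=-x$ with $0<x<1$, where

$$\frac{\mathrm d}{\mathrm dx}\big(K+b\log|1-z|\big)=-\frac{(1-a)(1-x)^2}{2x(a+x)(1+ax)}<0 .$$

The value at $x=1$ is $c$, which proves the second part.

Next, define

$$U(z):=\int_0^1\log|A(z)+tB(z)|\,\frac{\mathrm dt}{\pi\sqrt{t(1-t)}} .$$

The average of $\log|w+t|$ under this arcsine law is at least $-\log4$ for every $w\in\mathbb C$. For $w>0$, it equals $2\log\big((\sqrt w+\sqrt{1+w})/2\big)$. Therefore $U\ge\log|B/4|$ everywhere, and $U(1)=\log(B(1)/4)+\eta$. It follows that

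$$\eta\ \ge\ \Big[U(1)-\int U\,\mathrm d\sigma\Big]-\Big[\log B(1)-\int\log|B|\,\mathrm d\sigma\Big].$$

The first bracket is the average over $t$ of the sum of $K$ over the roots of $A+tB$. By (4), it is at least $kc-bU(1)$. The second bracket is the sum of $K$ over the roots of $B$, so it is at most $(k-q)c$. Hence

$$U(1)\ge(qc-\eta)/b=-2q\log(1-a),$$

and $B(1)/4\ge a^q(1-a)^{-2q}$, which is the claim. ∎

*Upper bound.* Let $\theta\in\Theta_{n,r}$ with $\rho:=\rho_Q(\theta)>0$. Put

$$M(p):=\rho^{-n}F_m(\rho(p-1)),\qquad N(p):=\rho^{-n}F_L(\rho(p-1)),$$

and multiply both by $p$ if $n$ is odd. Then $M$ and $N$ are monic of even degree $2k$, and $\deg(N-M)\le2k-r$. Moreover, $N(1)=\kappa M(1)=\rho^{-n}$, and all convex combinations of $M$ and $N$ have their roots in $\Re p\le0$.

For a real polynomial $F(p)=E(p^2)+p\,O(p^2)$, define $F^\flat:=E+O$. This map is linear, preserves the value at $1$, and satisfies $\deg F^\flat\le\lfloor\deg F/2\rfloor$.

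If $F$ has its roots in $\Re p\le0$, then $F^\flat$ has its roots in $(-\infty,0]$. Indeed, suppose that $F^\flat(p^2)=0$ with $\Re p>0$. Then $F(\pm p)=(1\mp p)E(p^2)$ and $F(p)\neq0$, so $|F(-p)|>|F(p)|$. This is impossible for a real polynomial with roots in the closed left half-plane.

Since $\lfloor(2k-r)/2\rfloor=k-q$, Lemma 1 applies to $A=M^\flat$ and $B=(N-M)^\flat$. Substituting $B(1)=(1-1/\kappa)\rho^{-n}$ gives the upper bound in (2). ∎

### B. Proof of Theorem 2

We first give a sufficient condition for a cycle, in the spirit of [10], [11].

**Lemma 2:** Let $F_m$ be Hurwitz and $H:=F_L/F_m$. Suppose that, for some $\omega>0$ and some integer $\ell\ge2$,

$$H(\mathrm i\omega)=-c_1(h_1+\mathrm i),\qquad H(\mathrm i\ell\omega)=c_2(h_2+\mathrm i),$$

where $c_1,c_2>0$, $h_2\ge0$, and $h_1\ge\ell(h_2+2)$. Then (1) has a nonconstant periodic solution for some $f\in\mathcal F_{m,L}$ on $\mathbb R^4$.

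*Proof:* In $\mathbb C^2\cong\mathbb R^4$, take $x(t)=(x_1\mathrm e^{\mathrm i\omega t},x_2\mathrm e^{\mathrm i\ell\omega t})$ with $x_1^{-2}=c_1|F_m(\mathrm i\omega)|^2$ and $x_2^{-2}=\ell c_2|F_m(\mathrm i\ell\omega)|^2$. Let $u:=-F_m(\partial)x$ and $v:=F_L(\partial)x$. With $\tau=\omega(t'-t)$,

$$\langle u(t),v(t)-v(t')\rangle=h_1(1-\cos\tau)-\frac{h_2}{\ell}(1-\cos\ell\tau)+\sin\tau-\frac{\sin\ell\tau}{\ell}.$$

We have $1-\cos\ell\tau\le\ell^2(1-\cos\tau)$. Integrating $|\cos\tau-\cos\ell\tau|\le2\ell|\sin(\tau/2)|$ from $0$ gives, for $|\tau|\le\pi$,

$$|\sin\tau-\ell^{-1}\sin\ell\tau|\le4\ell\big(1-\cos(\tau/2)\big)\le2\ell(1-\cos\tau).$$

Hence the inner product is nonnegative for all $t,t'$.

Consequently, the convex function $\varphi(w):=\max_t\langle u(t),w-v(t)\rangle$ vanishes at each $v(t)$ and has $u(t)$ as a subgradient there. Its Moreau envelope $\hat\varphi$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\hat\varphi(u+v)=u$. With $\delta:=1-1/\kappa$, the function

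$$f(y):=\frac m2\|y\|^2+\frac L\delta\,\hat\varphi(\delta y)$$

belongs to $\mathcal F_{m,L}$. For $y=G(\partial)x$ we have $\delta y=u+v$. Therefore $\nabla f(y)/L=y/\kappa+u=-P(\partial)x$. ∎

Suppose that Theorem 2 is false. Then there is a sequence of parameters in $\Theta_{n,r}$ along which $\kappa\to\infty$, $\rho^n\kappa^\chi\to\infty$ for $\rho=\rho_Q(\theta)$, and no cycle exists. All asymptotic notation below refers to this sequence, and we pass to subsequences freely. Define

$$M(s):=\rho^{-n}F_m(\rho s),\qquad B(s):=\rho^{-n}(F_L-F_m)(\rho s),\qquad Z:=M/B .$$

For $t\in[0,1]$, the roots of $M+tB$ lie in $\Re s\le-1$. Thus $Z$ omits $[-1,0]$ in $\Re s>-1$. Also $H(\rho s)=1+1/Z(s)$.

The number $D:=M(0)=1/(\kappa\rho^n)$ is the product of the moduli of the roots of $M$, and each modulus is at least $1$. We will obtain a contradiction by showing that

$$D\gtrsim\kappa^{\chi-1}. \tag{5}$$

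We use the following fact twice.

(∗) A real rational function with a zero of order at least three at the origin takes negative values at points of $\Re s>0$ arbitrarily close to the origin.

*Step 1: Slow and fast roots.* The function $1+1/Z$ is holomorphic and omits $(-\infty,0]$ in $\Re s>-1$, and it equals $\kappa$ at $0$. Harnack's inequality, applied to the real part of its square root, gives $1+1/Z(s)\ge\kappa/(1+s)^2$ for $s\ge0$. Since $1/Z$ vanishes at infinity, there is a real $\Omega\gtrsim\sqrt\kappa$ with $Z(\Omega)=1$.

The polynomials $M(\Omega s)/M(\Omega)$ and $(M+B)(\Omega s)/M(\Omega)$ have nonnegative coefficients, which sum to $1$ and $2$ respectively. We may assume that they converge to $M_\infty$ and $M_\infty+B_\infty$. By Hurwitz's theorem, $M_\infty+tB_\infty$ has no roots in $\Re s>0$ for $t\in[0,1]$.

Let $k$ and $j$ be the orders of vanishing of $M_\infty$ and $B_\infty$ at $0$. By (∗),

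$$k\le j+2\le n-r+2 .$$

Exactly $k$ roots of $M$ are $o(\Omega)$, and we call them *slow*. The remaining *fast* roots have modulus $\gtrsim\Omega$.

If $r=n$, then $B=(\kappa-1)D$ is constant. Hence $M(\Omega)/M(0)=\kappa-1$, which gives

$$\kappa\asymp\prod_{\mu\text{ slow}}\Omega/|\mu|. \tag{6}$$

Suppose that $k\le n-r+1$. Then $D\gtrsim\Omega^{r-1}$, which is (5) when $r<n$. When $r=n$, (6) forces $k=1$ and $\Omega\gtrsim\kappa$, so $D\gtrsim\kappa^{n-1}$ and (5) holds again.

We may therefore assume that $k=n-r+2$ and $j=n-r$. Then there are $r-2$ fast roots, $B$ has degree $n-r$, and all roots of $B$ are $o(\Omega)$. Let $S$ be the largest modulus of a slow root, so that $1\le S=o(\Omega)$. We can write

$$Z(s)=c\,s^2Q(s)U(s),\qquad Q:=\prod_{\mu\text{ fast}}\Big(1-\frac s\mu\Big),\qquad U:=\frac{\prod_{\mu\text{ slow}}(1-\mu/s)}{\prod_{B(z)=0}(1-z/s)} .$$

From $Z(\Omega)=1$ we obtain $c>0$ and $c\asymp\Omega^{-2}$.

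The roots of $B$ are in fact $O(S)$. Otherwise, their largest modulus $S'$ satisfies $S=o(S')$ along a subsequence. Then $Z(S's)/(cS'^2)$ converges to $s^{n-r+2}/B^*(s)$, where $B^*$ is monic of degree $n-r$ and has a root of modulus one. This limit vanishes to order at least three at $0$. By (∗), Hurwitz's theorem, and $cS'^2\to0$, the function $Z$ takes a value in $(-1,0)$ in $\Re s>0$, which is impossible. We conclude that

$$\log U(s)=O(S/|s|)\qquad\text{for }|s|\gtrsim\Omega .$$

*Step 2: Fast roots are lightly damped.* Fix $\epsilon>0$ so small that all fast roots have modulus at least $4\epsilon\Omega$, and $|Z|\le1/2$ on the annulus $\epsilon\Omega\le|s|\le2\epsilon\Omega$. On the part of the annulus in the closed first quadrant, the continuous argument of $Z$ is zero on the real axis and cannot reach $\pi$. Therefore the phase

$$\phi(\omega):=\arg Z(\mathrm i\omega)=\pi+\arg Q(\mathrm i\omega)+O(S/\omega)$$

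is less than $\pi$ on $[\epsilon\Omega,2\epsilon\Omega]$. On the other hand,

$$\arg Q(\mathrm i\omega)=\sum_{\mu\text{ fast}}\int_0^\omega\frac{|\Re\mu|\,\mathrm d\omega'}{|\mathrm i\omega'-\mu|^2}\ \ge\ \frac\omega4\sum_{\mu\text{ fast}}\frac{|\Re\mu|}{|\mu|^2}$$

on this interval. Hence, for $\omega\in[\epsilon\Omega,2\epsilon\Omega]$ and every fast root $\mu$,

$$0<\pi-\phi(\omega)\lesssim S/\Omega,\qquad |\Re\mu|/|\mu|^2\lesssim S/\Omega^2. \tag{7}$$

In particular, real fast roots have modulus $\gtrsim\Omega^2/S$.

*Step 3: A low resonance creates a cycle.* Let $W$ be the smallest modulus of a fast root. We claim that

$$W\gtrsim W_0:=\Omega^{3/2}S^{-1/2}. \tag{8}$$

Suppose instead that $W=o(W_0)$. Then $\zeta:=SW/\Omega^2\to0$, and by (7) the fast roots of modulus $W$ are not real.

The irreducible real factors of $Q$, evaluated at $\mathrm i\omega$, have the form

$$1+\mathrm i\omega/|\mu|\qquad\text{or}\qquad 1-\omega^2/|\mu|^2+2\mathrm i\omega|\Re\mu|/|\mu|^2 .$$

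For $0<\omega\le2W$, they are bounded, and by (7) their imaginary parts are positive and $O(\zeta)$.

Let $\omega_\pm:=W(1\pm K\zeta)$ for a large constant $K$. At $\omega_-$, every factor has real part at least $K\zeta$, so $\arg Q=O(1/K)$. At $\omega_+$, a factor with $|\mu|=W$ has real part at most $-2K\zeta$, so $\arg Q\ge\pi-O(1/K)$. Thus $\phi(\omega_2)=3\pi/2$ for some $\omega_2\in[\omega_-,\omega_+]$.

At $\omega_2$, the factor with $|\mu|=W$ is $O(\zeta)$. Therefore

$$H(\mathrm i\rho\omega_2)=\frac{h_2+\mathrm i}{h_2},\qquad h_2:=|Z(\mathrm i\omega_2)|\lesssim\zeta W^2/\Omega^2 .$$

Let $\ell:=\lfloor\omega_2/(\epsilon\Omega)\rfloor\ge2$ and $\omega_1:=\omega_2/\ell\in[\epsilon\Omega,2\epsilon\Omega]$. With $\delta:=\pi-\phi(\omega_1)$, (7) gives

$$H(\mathrm i\rho\omega_1)=-\frac{\sin\delta}{|Z(\mathrm i\omega_1)|}(h_1+\mathrm i),\qquad h_1:=\frac{\cos\delta-|Z(\mathrm i\omega_1)|}{\sin\delta}\gtrsim\frac\Omega S .$$

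Since $\ell\lesssim W/\Omega$,

$$\ell(h_2+2)/h_1\lesssim(W/W_0)^4+\zeta\to0 .$$

Lemma 2 now produces a cycle, contrary to our assumption. This proves (8).

*Step 4: Conclusion.* Let $r<n$. If $r=3$, the only fast root is real, so $D\gtrsim S\cdot\Omega^2/S=\Omega^2$. If $r\ge4$, then $D\gtrsim SW_0^2\,\Omega^{r-4}=\Omega^{r-1}$. In both cases (5) holds.

Let $r=n$. Then $k=2$, and (6) gives $\Omega^2\gtrsim\kappa S$. Hence all $n-2$ fast roots have modulus $\gtrsim\kappa^{3/4}$, and the real ones have modulus $\gtrsim\kappa$. If $n$ is even, $D\gtrsim\kappa^{3(n-2)/4}$. If $n$ is odd, at least one fast root is real, so $D\gtrsim\kappa^{1+3(n-3)/4}$. This is (5) again. ∎

### C. Proof of Theorem 3

We use the strict Kalman–Yakubovich–Popov (KYP) lemma [14] in the following form. Suppose that $\mathcal A$ has no eigenvalue on $\Re s=-1$. Let $\mathcal S(X,w)$ be a real quadratic form whose Hermitian extension is negative at $((sI-\mathcal A)^{-1}\mathcal Bw,w)$ for all $w\neq0$ and all $s$ on that line, including $s=\infty$. Then there are a quadratic form $V$ and $\varepsilon>0$ such that $\dot V+2V+\mathcal S\le-\varepsilon\|X\|^2$ along $\dot X=\mathcal AX+\mathcal Bw$.

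**Lemma 3:** Let $M$ be a real polynomial of degree $n$, with leading coefficient $M_n>0$ and all roots in $\Re s<-1$. Let $\Gamma$ be real, with $\deg\Gamma<n$ and $M(0)=\Gamma(0)=1$. Suppose that, for some $b>0$,

$$\Re\Big[(s+2)\frac{\Gamma(s)}{M(s)}\Big]+b|s|^2\Big(\Re\frac{\Gamma(s)}{M(s)}+\frac1\kappa\Big)>0\qquad\text{for }\Re s=-1. \tag{9}$$

Set $\rho:=(M_n/\kappa)^{1/n}$, $G(s):=\Gamma(s/\rho)$, and $P(s):=(M-\Gamma)(s/\rho)/\kappa$. Then (1) satisfies $\|\psi(t)\|\le c\,\mathrm e^{-\rho t}\|\psi(0)\|$, with one constant $c$ for all $f\in\mathcal F_{m,L}$.

*Proof:* Assume $x^\star=0$ and $f(0)=0$. The function $\varphi:=f/m-\|\cdot\|^2/2$ is convex and has a $\kappa$-Lipschitz gradient. In the time variable $\rho t$, system (1) is the case $\tau=1$ of

$$M(\partial)x=-u,\qquad y=\Gamma(\partial)x,\qquad u=\tau\nabla\varphi(y),\qquad\tau\in[0,1].$$

Let $\xi$ be the state of this system. Apply the KYP lemma coordinatewise, with $X=(\xi,u)$, $w=\dot u$, and

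$$\mathcal S:=\langle u,\dot y+2y\rangle+b\langle\dot u,\dot y-\dot u/\kappa\rangle .$$

At finite $s$, its hypothesis is (9). At infinity, it is $-b/\kappa<0$.

Along solutions, $u$ is locally Lipschitz in time. Cocoercivity gives $\langle\dot u,\dot y-\dot u/\kappa\rangle\ge0$ almost everywhere, and convexity gives $\tau\varphi(y)\le\langle u,y\rangle$. Hence $\mathcal V_\tau(\xi):=V(\xi,\tau\nabla\varphi(y))+\tau\varphi(y)$ satisfies

$$\dot{\mathcal V}_\tau+2\mathcal V_\tau\le-\varepsilon\|\xi\|^2. \tag{10}$$

It remains to show that $\mathcal V_1$ is positive definite. For $\tau=0$ we have $\mathrm e^t\xi(t)\to0$, so (10) gives $\mathcal V_0\ge0$. Whenever $\mathcal V_\tau\ge0$ everywhere, (10) gives

$$\mathcal V_\tau(\xi(0))\ge\varepsilon\int_0^1\|\xi\|^2\,\mathrm dt\ge\varepsilon'\|\xi(0)\|^2 .$$

Here $\varepsilon'>0$ is independent of $\tau$ and $f$, because $\|\dot\xi\|\le C\|\xi\|$ uniformly. We also have $|\mathcal V_\tau-\mathcal V_{\tau'}|\le C|\tau-\tau'|\,\|\xi\|^2$. Finitely many steps in $\tau$ therefore yield $\varepsilon'\|\xi\|^2\le\mathcal V_1\le C\|\xi\|^2$, and (10) proves the claim. ∎

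For $n=1$, system (1) is gradient flow, which has rate $1/\kappa$. For $n\ge2$ we have $\Theta_{n,2}\subset\Theta_{n,1}$, so we may assume $r\ge2$.

We will choose $R=R_1/R_2$, where $R_2$ is Hurwitz, $\deg R_2-\deg R_1=r-2$, and $j:=n-2-\deg R_2\ge0$. In both designs below, $R_1(1)\to1$ and $R_2(1)\to1$ as $\kappa\to\infty$. Set

$$M(s):=\Big(1+\frac s2\Big)^{j+2}\frac{R_2(s+1)}{R_2(1)},\qquad\Gamma(s):=\Big(1+\frac s2\Big)^{j}\frac{R_1(s+1)}{R_1(1)} .$$

Then $\deg\Gamma=n-r$. Substitute $s=-1+\mathrm i\omega$ in (9) and multiply by $R(1)(1+\omega^2)/4$. For large $\kappa$, we find that (9) holds if

$$\Phi(\omega):=(1+b-b\omega^2)\,\Re R(\mathrm i\omega)+(1+2b)\,\omega\,\Im R(\mathrm i\omega)+\frac{b\,\omega^4}{5\kappa}>0\qquad\text{for }\omega\ge0 .$$

By Lemma 3, it suffices to achieve $\Phi>0$ with the leading coefficient of $R_2$ of order $\kappa^{1-\chi}$. Below, $C$ denotes constants that depend only on $n$.

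*Case 1: $3\le r<n$.* Take

$$R(p)=\frac{1+p/\sqrt\kappa}{(1+\epsilon p/\sqrt\kappa)^{r-1}},\qquad b=\frac1{2\sqrt\kappa}.$$

With $\nu:=\omega/\sqrt\kappa$, we have $|R(\mathrm i\omega)-1-\mathrm i\nu|\le r\epsilon\nu(1+\nu)$. Hence

$$\Phi\ge1+\sqrt\kappa\Big(\frac{\nu^2}2+\frac{\nu^4}{10}\Big)-C\epsilon\big(1+\sqrt\kappa\,(\nu^2+\nu^4)\big),$$

which is positive for a small fixed $\epsilon>0$. The leading coefficient of $R_2$ has order $\kappa^{-(r-1)/2}=\kappa^{1-\chi}$.

*Case 2: $r=n$ or $r=2$.* Let $k:=\lfloor r/2\rfloor-1$, $W:=K\kappa^{3/4}$, $b:=\epsilon/\kappa$, $R_1:=1$, and

$$R_2(p):=\Big(1+\frac{\epsilon p}\kappa\Big)^{r-2-2k}\ \prod_{l=1}^k\Big(1+\frac{\epsilon p}\kappa+\frac{p^2}{l^2W^2}\Big).$$

We fix $\epsilon$ small, then $K$ large, and then let $\kappa$ be large.

For $\omega\le W/2$, every factor of $R_2(\mathrm i\omega)$ has real part in $[3/4,1]$ and imaginary part $\epsilon\omega/\kappa=o(1)$. Thus $1/2\le\Re R\le C$ and $|\Im R|\le C\epsilon\omega/\kappa$. It follows that

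$$\Phi\ge\frac12-C\epsilon\,\frac{\omega^2}\kappa+\frac\epsilon5\,\frac{\omega^4}{\kappa^2},$$

which is positive for small $\epsilon$.

For $\omega\ge W/2$, at most one index $l$ satisfies $|\omega-lW|<W/2$. The corresponding factor has modulus at least $\epsilon W/(2\kappa)$, and all other factors have modulus at least $1/C$. Hence $|R|\le C\kappa/(\epsilon W)$, and

$$\frac{\kappa^2}{\omega^4}\,\Phi\ \ge\ \frac\epsilon5-\frac{C\kappa^3}{\epsilon W^4}-\frac{C\kappa^2}{W^3}\ =\ \frac\epsilon5-\frac C{\epsilon K^4}-o(1),$$

which is positive for large $K$. The leading coefficient of $R_2$ has order $\kappa^{-3k/2-(r-2-2k)}=\kappa^{1-\chi}$. ∎
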